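# Robust empirical optimization with concave rewards is mean–variance efficient up to a sharp factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gotoh, Kim and Lim showed that a worst-case empirical objective with a smooth $\phi$-divergence penalty equals a mean–variance objective up to $o(\delta)$ as the ambiguity parameter $\delta$ vanishes. Under their assumption on $\phi$, and for rewards that are concave in the decision, we determine for every $\delta$ the exact worst-case amount by which another decision can improve on the mean and variance of a robust solution. The constants depend only on $\phi$ and on a bound $\tau$ on $\delta$ times the range of the reward at that solution. For relative entropy, the variance of a robust solution is at most $(1+\kappa)^2/(4\kappa)$ times the least variance attainable without lowering the mean, where $\kappa=(e^\tau-1)/\tau$. No smaller factor is valid for all sample sizes. If $\phi'''(1)$ exists and the concave rewards are continuous with bounded range, a solution of either problem is $O(\delta^3)$-optimal for the other, although the objectives can differ by order $\delta^2$.

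*Keywords:* Robust empirical optimization; Mean–variance efficiency; $\phi$-divergence; Kantorovich inequality

## 1. Introduction

Robust empirical optimization protects a data-driven decision by evaluating it under adversarial reweightings of the sample. Gotoh, Kim and Lim [7, Theorem 3.2] showed that, to first order in the ambiguity parameter $\delta$, this amounts to penalizing the variance of the reward. Their theorem compares two objectives at a fixed decision as $\delta\to0$. It does not say how far a robust solution, computed at a given $\delta$, can be from the efficient frontier. That distance is hard to check directly, since mean–variance optimization is intractable even for simple stochastic programs [1].

We answer this question for concave rewards by (i) finding the exact worst-case envelope of the efficient frontier around a robust solution, (ii) giving the best constants for the loss from using the solution of either problem in the other, and (iii) bounding the distance between the two solutions. The rewards need not be differentiable, and the decision may be subject to any convex constraints.

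The decisions turn out to agree an order of magnitude better than the objectives. Let $\tau$ bound $\delta$ times the range of the reward, and suppose that $\phi'''(1)$ exists and is nonzero. The best comparison of objectives puts the variance of a robust solution within a factor $1+\Theta(\tau)$ of the efficient variance, and without concavity nothing better is true. With concavity the exact factor is $1+\Theta(\tau^2)$. We also give bounds for divergence balls that need no restriction on the range.

Expansions of worst-case objectives are developed by Lam [12] and by Duchi, Glynn and Namkoong [5], and are surveyed in [11]. For the modified $\chi^2$-divergence, exact agreement with a mean–variance or mean–standard deviation objective on an explicit domain is shown in [14] and [6], and [6] also bounds the error outside that domain. Lee, Park and Shin [13] give non-asymptotic variance bounds for general divergences. All of these equivalences are statements about objective values. Robust solutions are expanded for small $\delta$ in [7,8], assuming smooth, strictly concave rewards. The closest work in aim is [9], which infers from a first-order expansion that robust solutions are nearly Pareto optimal. We are not aware of an earlier sharp bound on their inefficiency for general $\phi$ and $\delta$.

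Our proof uses two classical ideas. One is the Cauchy–Schwarz bound of Hansen and Jagannathan [10], with the worst-case likelihood ratio in the role of a stochastic discount factor. The other is the reverse Cauchy–Schwarz inequality of Kantorovich and Cassels [16], in the additive form of Diaz and Metcalf [4].

## 2. Empirical optimization

A decision $x$ in a set $X\subseteq\mathbb R^d$ earns a real reward $f(x,Y)$. Given data $Y_1,\dots,Y_n$, we identify random variables with vectors in $\mathbb R^n$. The symbols $\mathbb E$, $\mathbb V$ and $\mathrm{Cov}$ refer to the empirical distribution. Put
$$Z_x=(f(x,Y_i))_{i\le n},\qquad \mu(x)=\mathbb E Z_x,\qquad \sigma^2(x)=\mathbb V Z_x,$$
and let $R(x)=\max_i f(x,Y_i)-\min_i f(x,Y_i)$ be the range of the reward. The mean–variance objective and the efficient frontier are
$$h_\delta(x)=\mu(x)-\frac\delta2\sigma^2(x),\qquad v(\mu_0)=\inf\{\sigma^2(x'):x'\in X,\ \mu(x')\ge\mu_0\}.$$

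**Assumption 1.** The set $X$ is convex and each $f(\cdot,Y_i)$ is concave on $X$.

A constant is called *sharp* if, for the given $\phi$, $\delta$ and $\tau$, no smaller constant works for all problems and sample sizes satisfying the hypotheses. A bound with an infinite constant is void, and sharpness then means that no finite constant works.

## 3. Robust solutions ≈ mean–variance solutions

We make the same assumption on the divergence as [7, Theorem 3.2].

**Assumption 2.** The function $\phi:\mathbb R\to[0,+\infty]$ is closed and convex, vanishes at $1$, is infinite on $(-\infty,0)$, and is twice continuously differentiable near $1$ with $\phi''(1)>0$.

Dividing both $\phi$ and $\delta$ by $\phi''(1)$ leaves the robust problem unchanged, so **we normalize $\phi''(1)=1$ throughout**. Writing a likelihood ratio as $1+U$, define
$$G_\delta(Z)=\min_{U:\ \mathbb EU=0}\Big\{\mathbb E[(1+U)Z]+\frac1\delta\mathbb E\phi(1+U)\Big\},\qquad g_\delta(x)=G_\delta(Z_x). \tag{1}$$
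The minimum is attained by compactness and lower semicontinuity. By Jensen's inequality, treating repeated observations as separate atoms does not change its value. A *robust solution* is a maximizer of $g_\delta$ over $X$.

With $D_\delta(Z)=\mathbb EZ-G_\delta(Z)$, the theorem of [7] reads
$$D_\delta(Z)=\frac\delta2\mathbb VZ+o(\delta). \tag{2}$$

As a benchmark, we first record the most that a comparison of objectives can give. Let
$$\psi(t)=\sup_u\{tu-\phi(1+u)\}=\phi^*(t)-t,$$
and let $\underline a(\tau)$ and $\overline a(\tau)$ be the infimum and supremum of $2\psi(t)/t^2$ over $0<|t|<\tau$.

**Proposition 3.1.** *Suppose that Assumption 2 holds. If $\delta R(x)<\tau$, then*
$$\underline a(\tau)\,\frac\delta2\sigma^2(x)\le D_\delta(Z_x)\le\overline a(\tau)\,\frac\delta2\sigma^2(x). \tag{3}$$
*If $\delta R<\tau$ on all of $X$, then every robust solution $x$ satisfies*
$$\sigma^2(x)\le\frac{\overline a(\tau)}{\underline a(\tau)}\,v(\mu(x)). \tag{4}$$
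*These constants are sharp when $X$ and $f$ are otherwise unrestricted.*

The proof is in the Appendix. The lower bound in (3) is due to [13], and the upper bound uses the argument behind Bennett's inequality [3]. Both constants tend to $1$ as $\tau\to0$, so (3) contains (2).

The main theorem is expressed through the graph
$$\Gamma=\{(t,u):t\in\partial\phi(1+u)\}.$$
On $\Gamma$, $u=0$ forces $t=0$, while $u\ne0$ gives $tu\ge\phi(1+u)>0$. Every point of $\Gamma$ other than the origin therefore has a positive *slope* $u/t$.

**Definition 1.** Let $\mathcal S(\tau)$ be the set of pairs $(m,M)$, $m\le M$, that are the slopes of two possibly equal points $(t_1,u_1),(t_2,u_2)\in\Gamma\setminus\{0\}$ with
$$\max\{|t_1|,|t_2|,|t_1-t_2|\}<\tau.$$
For such a pair and $r\ge0$, put
$$F_{m,M}(r)=\max_{m\le\alpha\le M}\Big\{r\alpha-\frac{\alpha^2+mM}{m+M}\Big\}. \tag{5}$$
Finally, define
$$\kappa(\tau)=\sup_{\mathcal S(\tau)}\frac Mm,\qquad K(\tau)=\frac{(1+\kappa(\tau))^2}{4\kappa(\tau)},\qquad \eta(\tau)=\sup_{\substack{(t,u)\in\Gamma\\0<|t|<\tau}}\Big|\frac ut-1\Big|,$$
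with $K=\infty$ when $\kappa=\infty$.

**Theorem 3.2.** *Suppose that Assumptions 1 and 2 hold, and let $\delta,\tau>0$.*

*(a) Let $x$ be a robust solution with $0<\delta R(x)<\tau$. There is a pair $(m,M)\in\mathcal S(\tau)$ such that, for every $x'\in X$,*
$$\mu(x')-\mu(x)\le\delta\sigma^2(x)\,F_{m,M}\Big(\frac{\sigma(x')}{\sigma(x)}\Big). \tag{6}$$
*In particular,*
$$\sigma^2(x)\le K(\tau)\,v(\mu(x)), \tag{7}$$
$$\sup_Xh_\delta-h_\delta(x)\le\eta(\tau)^2\,\frac\delta2\sigma^2(x). \tag{8}$$

*(b) Let $(m,M)\in\mathcal S(\tau)$, $r\ge0$ and $\varepsilon>0$. There is a problem with $X=[0,1]$, affine rewards and at most three distinct data values, with the following properties. Its robust solution $x$ is unique and satisfies $0<\delta R(x)<\tau$, and some $x'\in X$ has*
$$\sigma(x')=r\sigma(x),\qquad \mu(x')-\mu(x)\ge\delta\sigma^2(x)\big(F_{m,M}(r)-\varepsilon\big).$$
*Consequently, the constants in (7) and (8) are sharp.*

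The range is restricted only at the robust solution, where it can be observed. The excluded case $R(x)=0$ is trivial: the proof shows that $x$ then has the largest mean and zero variance.

**Proof.** *Step 1: duality.* We recall the standard optimality conditions for (1); see [2]. The point $U=0$ is interior to the domain of the objective, so the constraint $\mathbb EU=0$ has a Lagrange multiplier. Hence a vector $U$ with $\mathbb EU=0$ is a minimizer if and only if there is a $c\in\mathbb R$ such that
$$T=\delta(c-Z)\quad\text{satisfies}\quad(T_i,U_i)\in\Gamma\ \text{ for all }i. \tag{9}$$
Since $\mathbb EU=0$ and $T_i$ has the sign of $U_i$, we have $\min_iT_i\le0\le\max_iT_i$.

Now let $x$ be a robust solution and put $Z=Z_x$. By Assumption 1, the set
$$C=\{Z'\in\mathbb R^n:Z'\le Z_{x'}\text{ for some }x'\in X\}$$
is convex. The function $G_\delta$ is finite, concave and nondecreasing, so $Z$ maximizes it over $C$.

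At a maximizer over a convex set, a finite concave function has a supergradient normal to that set [15, Theorem 27.4]. By conjugacy [15, Theorem 23.5], the supergradients of $G_\delta$ at $Z$, for the inner product $\mathbb E[\,\cdot\;\cdot\,]$, are the vectors $1+U$ with $U$ optimal in (1). Some minimizer $U$ therefore satisfies
$$\mathbb E[(1+U)(Z_{x'}-Z)]\le0\qquad\text{for all }x'\in X. \tag{10}$$
Fix this $U$ and the corresponding $T$. If $Z$ is constant, then $U=0$, and (10) says that $x$ has the largest mean. From now on $Z$ is not constant.

*Step 2: a supporting line.* Note that $\mathbb VT=\delta^2\sigma^2(x)$, and set
$$\alpha=\sqrt{\frac{\mathbb EU^2}{\mathbb VT}},\qquad \beta=\frac{\mathbb E[TU]}{\mathbb VT},\qquad r=\frac{\sigma(x')}{\sigma(x)}.$$
Because $\mathbb EU=0$,
$$\mathbb E[UZ]=-\delta\sigma^2(x)\beta,\qquad -\mathbb E[UZ_{x'}]\le\sqrt{\mathbb EU^2}\,\sigma(x')=\delta\sigma^2(x)\,r\alpha.$$
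Substituting in (10) gives
$$\mu(x')-\mu(x)\le\delta\sigma^2(x)(r\alpha-\beta). \tag{11}$$

*Step 3: the possible values of $(\alpha,\beta)$.* Let $m$ and $M$ be the smallest and largest slopes among the nonzero points $(T_i,U_i)$. The entries of $T$, together with $0$, lie in an interval of length $\delta R(x)<\tau$. Thus $(m,M)\in\mathcal S(\tau)$.

For every $i$ we have $(U_i-mT_i)(MT_i-U_i)\ge0$. Averaging gives
$$(m+M)\,\mathbb E[TU]\ge\mathbb EU^2+mM\,\mathbb ET^2\ge\mathbb EU^2+mM\,\mathbb VT.$$
Also $\mathbb E[TU]=\mathrm{Cov}(T,U)$, so $\beta\le\alpha$ by Cauchy–Schwarz. Therefore
$$\frac{\alpha^2+mM}{m+M}\le\beta\le\alpha. \tag{12}$$
Comparing the outer terms gives $(\alpha-m)(\alpha-M)\le0$, that is, $\alpha\in[m,M]$. Now (11) and (12) imply (6).

*Step 4: the two consequences.* By (5), $F_{m,M}$ is strictly increasing and vanishes at
$$r_0=\min_{m\le\alpha\le M}\frac{\alpha+mM/\alpha}{m+M}=\frac{2\sqrt{mM}}{m+M}.$$
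If $\mu(x')\ge\mu(x)$, then (6) forces $r\ge r_0$. The supremum of $r_0^{-2}$ over $\mathcal S(\tau)$ is $K(\tau)$, which proves (7).

Next, (6) bounds $[h_\delta(x')-h_\delta(x)]/[\delta\sigma^2(x)]$ by $F_{m,M}(r)-(r^2-1)/2$. Maximizing first over $r$ gives
$$\begin{aligned}\max_{r\ge0}\Big\{F_{m,M}(r)-\frac{r^2-1}2\Big\}&=\max_{m\le\alpha\le M}\Big\{\frac{\alpha^2+1}2-\frac{\alpha^2+mM}{m+M}\Big\}\\&=\frac12\max\{(m-1)^2,(M-1)^2\}.\end{aligned} \tag{13}$$
The last equality holds because the expression is affine in $\alpha^2$, and so is largest at an endpoint. This proves (8).

*Step 5: attainment.* Let $(t_1,u_1)$ and $(t_2,u_2)$ be points as in Definition 1, with slopes $m$ and $M$. Fix positive integers $j_1,j_2$. For large $n$, put
$$u_0=-\frac{j_1u_1+j_2u_2}{n-j_1-j_2},\qquad t_0=\phi'(1+u_0).$$
Both numbers are $O(1/n)$. Let $(T,U)$ consist of $j_1$ copies of $(t_1,u_1)$, $j_2$ copies of $(t_2,u_2)$ and $n-j_1-j_2$ copies of $(t_0,u_0)$. Set $Z=-T/\delta$.

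Then $\mathbb EU=0$, so $U$ is optimal in (1) by (9). For large $n$, the range of $T$ lies in $(0,\tau)$. Define $\alpha$ and $\beta$ as in Step 2, and let $p=j_1t_1^2/(j_1t_1^2+j_2t_2^2)$. Since $n\mathbb VT\to j_1t_1^2+j_2t_2^2$, we obtain
$$\beta\to pm+(1-p)M,\qquad \alpha^2\to pm^2+(1-p)M^2.$$
These limits satisfy the left inequality of (12) with equality. The available values of $p$ are dense in $[0,1]$, so the limits of $\alpha$ are dense in $[m,M]$. We can therefore choose $j_1,j_2$ and $n$ with
$$r\alpha-\beta\ge F_{m,M}(r)-\varepsilon/2.$$

Write $\sigma^2=\mathbb VZ$ and define
$$Z'=\mathbb EZ+\delta\sigma^2\Big(r\alpha-\beta-\frac\varepsilon2\Big)-\frac{r\sigma\,U}{\sqrt{\mathbb EU^2}}.$$
Then $\mathbb VZ'=r^2\sigma^2$ and $\mathbb E[(1+U)(Z'-Z)]=-\delta\sigma^2\varepsilon/2$. Consider the rewards $Z_s=(1-s)Z+sZ'$ for $s\in[0,1]$. Using $U$ as a feasible point in (1) gives
$$g_\delta(s)\le g_\delta(0)-s\,\delta\sigma^2\varepsilon/2.$$
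So $x=0$ is the unique robust solution, and $x'=1$ has the stated properties.

For the sharpness of (7), take $r$ slightly above $r_0$ and $\varepsilon<F_{m,M}(r)$. For that of (8), take $r$ to be a maximizer in (13) and let $\varepsilon\to0$. In both cases, finish by taking the supremum over $\mathcal S(\tau)$. ∎

Inequality (11) also gives a certificate for a particular problem:
$$\sigma^2(x)\le\frac{\alpha^2}{\beta^2}\,v(\mu(x))=\frac{v(\mu(x))}{\mathrm{Corr}(Z_x,U)^2}. \tag{14}$$

To compare the theorem with (2), suppose that $\phi'''(1)$ exists and let $\gamma=|\phi'''(1)|$. We show in the Appendix that, as $\tau\to0$,
$$\frac{\overline a(\tau)}{\underline a(\tau)}=1+\frac{2\gamma\tau}3+o(\tau),\qquad K(\tau)=1+\frac{\gamma^2\tau^2}{16}+o(\tau^2),\qquad \eta(\tau)^2=\frac{\gamma^2\tau^2}4+o(\tau^2). \tag{15}$$
For concave rewards of bounded range, a robust solution is thus $O(\delta^3)$-optimal for the mean–variance problem, uniformly in $n$ and $d$. The sharpness of (4) shows that Assumption 1 cannot be dropped from (7).

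### Generalizations

Proposition 3.3 reverses the roles of the two problems. Proposition 3.4 treats divergence balls and removes the restriction on the range. Both are proved in the Appendix.

*Mean–variance solutions in the robust problem*

**Proposition 3.3.** *Suppose that Assumptions 1 and 2 hold and that each $f(\cdot,Y_i)$ is continuous. If $x$ maximizes $h_\delta$ and $\delta R(x)<\tau$, then*
$$\sup_Xg_\delta-g_\delta(x)\le\zeta(\tau)\,\frac\delta2\sigma^2(x),\qquad \zeta(\tau)=\sup_{0<|t|<\tau}\frac{2[\phi(1+t)+\psi(t)-t^2]}{t^2}.$$
*The constant is sharp, and it is infinite for $\tau>1$. If $\phi'''(1)$ exists, then $\zeta(\tau)=\gamma^2\tau^2/4+o(\tau^2)$.*

*Divergence balls and unrestricted ranges*

The constrained model of [5,6] is, for $\rho>0$,
$$\max_{x\in X}\ \min\Big\{\mathbb E[(1+U)Z_x]:\ \mathbb EU=0,\ \mathbb E\phi(1+U)\le\frac\rho n\Big\}. \tag{16}$$
Define
$$\Lambda=\sup_{\Gamma\setminus\{0\}}\Big|\frac1t-\frac1u\Big|,\qquad N(\rho)=\sup\Big\{\sum_iu_i^2:\sum_i\phi(1+u_i)\le\rho\Big\},$$
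where the second supremum runs over finite sequences of any length.

**Proposition 3.4.** *Suppose that Assumptions 1 and 2 hold, that $\phi$ is finite on $(0,\infty)$, and that $\phi'''(1)$ exists. Then $\Lambda$ and $N(\rho)$ are finite, and every solution $x$ of (16) satisfies*
$$\sigma^2(x)\le\big(1+\Lambda^2N(\rho)\big)\,v(\mu(x)).$$
*For empirical likelihood, $\phi(z)=z-1-\ln z$, it also satisfies*
$$\sigma^2(x)\le e^\rho\,v(\mu(x)),$$
*and no factor below $2-e^{-\rho}$ is valid for all such problems.*

These factors do not depend on the rewards, the data, $n$ or $d$. We do not claim that they are sharp, although the two bounds for empirical likelihood agree to first order in $\rho$.

## 4. Distance between the optimal solutions

The same argument compares the solutions themselves. The expansion in [7, Theorem 4.1] needs twice differentiable rewards and an unconstrained decision. The next result, proved in the Appendix, needs neither.

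**Theorem 4.1.** *Suppose that Assumptions 1 and 2 hold. Let $x$ be a robust solution with $0<\delta R(x)<\tau$, and let $\tilde x$ maximize $h_\delta$. Then*
$$\mathbb V[Z_{\tilde x}-Z_x]\le4\eta(\tau)^2\sigma^2(x).$$
*If, in addition, each $f(\cdot,Y_i)$ is $\nu$-strongly concave and $L$-Lipschitz on the segment joining $x$ and $\tilde x$, with $\nu>0$, then*
$$\|\tilde x-x\|\le\frac{2L}{\nu}\,\delta\,\eta(\tau)\,\sigma(x),\qquad h_\delta(\tilde x)-h_\delta(x)\le\frac{L^2}{2\nu}\,\delta^2\eta(\tau)^2\sigma^2(x).$$

When $\phi'''(1)$ exists, $L$ and $\nu$ are fixed, and the range is bounded, the last two bounds are $O(\delta^2)$ and $O(\delta^4)$.

## 5. The mean–variance frontier

In the experiment of [7], the curves traced by robust solutions and by mean–variance solutions stay close together. Inequality (7) bounds the gap between a robust solution and the efficient frontier in the variance direction. We now bound it in the mean direction, and show that robust solutions skip no intermediate value of the mean.

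**Theorem 5.1.** *Suppose that Assumptions 1 and 2 hold.*

*(a) If $x$ is a robust solution with $0<\delta R(x)<\tau$ and $\sigma(x')\le\sigma(x)$, then*
$$\mu(x')-\mu(x)\le\omega(\tau)\,\delta\sigma^2(x),\qquad \omega(\tau)=\sup_{\mathcal S(\tau)}\frac{(M-m)^2}{4(M+m)}.$$
*The constant is sharp. If $\phi'''(1)$ exists, then $\omega(\tau)=\gamma^2\tau^2/32+o(\tau^2)$.*

*(b) Suppose also that $X$ is compact, that the rewards are continuous, and that $\bar\delta R<\tau$ on $X$ for some $\bar\delta>0$. Let $\bar x$ be a robust solution for $\bar\delta$. For every $\mu_0$ with $\mu(\bar x)\le\mu_0<\max_X\mu$, some $\delta\in(0,\bar\delta]$ has a robust solution $x$ with*
$$\mu(x)=\mu_0,\qquad v(\mu_0)\le\sigma^2(x)\le K(\tau)\,v(\mu_0).$$

The proof is in the Appendix. When $\gamma>0$ and $\tau$ is small, the worst-case gap in (a) is about a quarter of the worst-case loss in (8), which compares the two problems at the same $\delta$.

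## 6. Examples

Table 1 lists the constants for five standard divergences, normalized so that $\phi''(1)=1$. Beyond the stated ranges of $\tau$, both constants are infinite.

**Table 1.** Constants in Theorem 3.2.

| Divergence | $\phi(z)$ | $\kappa(\tau)$ | $\eta(\tau)$ |
|---|---|---|---|
| Relative entropy | $z\ln z-z+1$ | $(e^\tau-1)/\tau$ | $\kappa-1$ |
| Burg entropy | $z-1-\ln z$ | $1/(1-\tau)$, $\ \tau<1$ | $\kappa-1$ |
| Hellinger | $2(\sqrt z-1)^2$ | $(4-\tau)/(2-\tau)^2$, $\ \tau<2$ | $\kappa-1$ |
| $\chi^2$ | $(z-1)^2/(2z)$ | $((1-2\tau)^{-1/2}-1)/\tau$, $\ \tau<\frac12$ | $\kappa-1$ |
| Modified $\chi^2$ | $(z-1)^2/2$ | $\max\{1,\tau\}$ | $1-1/\kappa$ |

In the first four rows, $\psi''(t)$ equals $e^t$, $(1-t)^{-2}$, $(1-t/2)^{-3}$ and $(1-2t)^{-3/2}$, respectively. Each is increasing and log-convex. Hence so is the slope
$$k(t)=\frac{\psi'(t)}t=\int_0^1\psi''(st)\,ds.$$
Among subintervals of $[-\tau,\tau]$ of length at most $\tau$, the increment of $\ln k$ is therefore largest on $[0,\tau]$. This gives $\kappa=k(\tau)$. Convexity gives $k(\tau)-1\ge1-k(-\tau)$, so $\eta=\kappa-1$. The last row follows from $u=\max\{t,-1\}$ on $\Gamma$.

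The modified $\chi^2$-divergence has the smallest $K(\tau)$ and $\eta(\tau)$ among all normalized $\phi$ satisfying Assumption 2, for every $\tau$. Indeed, slopes always tend to $1$ at the origin. Moreover, over each $t<0$ there is a point of $\Gamma$ with $u\in[-1,0)$, and its slope is at most $1/|t|$.

For relative entropy, $\overline a/\underline a=(e^\tau-1-\tau)/(e^{-\tau}-1+\tau)$. Table 2 compares this factor with $K$.

**Table 2.** Sharp bounds on $\sigma^2(x)/v(\mu(x))$ for relative entropy, to three decimals.

| $\tau$ | 0.25 | 0.5 | 1 | 2 |
|---|---|---|---|---|
| Arbitrary rewards, (4) | 1.181 | 1.396 | 1.952 | 3.866 |
| Concave rewards, (7) | 1.004 | 1.017 | 1.075 | 1.377 |

For example, take a newsvendor or logistic regression problem in which the sampled rewards of the robust solution span less than $1/\delta$. No decision with at least the same mean can lower the variance by more than 7%.

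## 7. Conclusions

For concave rewards, the relationship between robust and mean–variance optimization can be stated for decisions and at every $\delta$, with sharp constants read from the graph of $\partial\phi$. When $\phi'''(1)$ exists, the relative loss is at most quadratic in $\tau$, while the relative difference between the objectives can be linear.

The results are in-sample. Sharpness in Theorem 3.2 refers to all sample sizes and to a range bound at the robust solution alone. Smaller constants may hold for a fixed $n$, or when the ranges of all competing decisions are also restricted.

## Appendix. Remaining proofs

**Proof of Proposition 3.1.** For every $c'\in\mathbb R$ and every $U$ with $\mathbb EU=0$,
$$-\delta\,\mathbb E[UZ]-\mathbb E\phi(1+U)=\mathbb E[\delta(c'-Z)U-\phi(1+U)]\le\mathbb E\psi(\delta(c'-Z)).$$
Equality holds for the pair in (9). Hence
$$\delta D_\delta(Z)=\min_{c'}\mathbb E\psi(\delta(c'-Z)), \tag{17}$$
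with a minimizer $c\in[\min_iZ_i,\max_iZ_i]$. Taking $c'=\mathbb EZ$ proves the upper bound in (3). Taking $c'=c$ and using $\mathbb E(c-Z)^2\ge\mathbb VZ$ proves the lower bound.

If $x$ is a robust solution and $\mu(x')\ge\mu(x)$, then $D_\delta(Z_x)\le D_\delta(Z_{x'})$. Together with (3), this gives (4).

For sharpness, let $e_j$ be the indicator of the first $j$ sample points, with $j$ fixed. We claim that, as $n\to\infty$,
$$n\delta\,D_\delta(-te_j/\delta)\to j\psi(t)\in[0,\infty],\qquad n\,\mathbb V[te_j]\to jt^2. \tag{18}$$
The second limit is immediate. For the first, $c'=0$ in (17) gives the upper bound $j\psi(t)$. For the lower bound, take $U=u$ on the first $j$ points and $U=-ju/(n-j)$ elsewhere in (1). This gives $j[tu-\phi(1+u)]-O(1/n)$, and we take the supremum over $u$ after the limit. The sharpness of (3) follows.

For (4), choose nonzero $t_1,t_2\in(-\tau,\tau)$ and positive integers $j_1,j_2$ with $j_1\psi(t_1)<j_2\psi(t_2)$. Let $X$ consist of two decisions with rewards $-t_1e_{j_1}/\delta$ and $-t_2e_{j_2}/\delta$, each shifted to have mean zero. By (18), the first is the robust solution for large $n$, and the ratio of the variances tends to $j_1t_1^2/(j_2t_2^2)$. The supremum of this limit over the admissible choices is $\overline a(\tau)/\underline a(\tau)$. ∎

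**Proof of (15).** By monotonicity of $\partial\phi$, points of $\Gamma$ with small $|t|$ have small $|u|$. There $t=\phi'(1+u)$ and $u=\psi'(t)$, so
$$\frac ut=1-\frac{\phi'''(1)}2\,t+o(t),\qquad \frac{2\psi(t)}{t^2}=1-\frac{\phi'''(1)}3\,t+o(t). \tag{19}$$
The second expansion gives the formula for $\overline a/\underline a$. The first shows that $\eta(\tau)$ and $\sup_{\mathcal S(\tau)}(M-m)$ both equal $\gamma\tau/2+o(\tau)$. The formula for $K$ follows from $K-1=\sup_{\mathcal S(\tau)}(M-m)^2/(4mM)$. ∎

**Proof of Proposition 3.3.** For $\tau>1$ we have $\zeta(\tau)=\infty$, because $\phi(1+t)=\infty$ when $t<-1$. For the inequality we may thus assume $\tau\le1$.

Put $Z=Z_x$, $T=\delta(\mathbb EZ-Z)$ and $H(Z')=\mathbb EZ'-\frac\delta2\mathbb VZ'$. The partial derivatives of $H$ at $Z$ are $(1+T_i)/n>0$, so $H$ is nondecreasing on a small box around $Z$. Fix $x'\in X$ and let $\Delta=Z_{x'}-Z$. By concavity, $Z_{x+s(x'-x)}\ge Z+s\Delta$ for $s\in[0,1]$. By continuity, both vectors lie in the box for small $s$. Hence
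$$H(Z)\ge H(Z_{x+s(x'-x)})\ge H(Z+s\Delta).$$
Differentiating at $s=0$ gives $\mathbb E[(1+T)\Delta]\le0$. Taking $U=T$ in (1), we find
$$g_\delta(x')\le\mathbb E[(1+T)Z]+\frac1\delta\mathbb E\phi(1+T)=\mathbb EZ+\frac1\delta\mathbb E[\phi(1+T)-T^2].$$
By (17), $g_\delta(x)\ge\mathbb EZ-\frac1\delta\mathbb E\psi(T)$. Subtracting and using $|T_i|<\tau$ proves the inequality.

For sharpness, let $\tau$ be arbitrary. Fix $0<|t|<\tau$ and $y$ with $\psi(y)<\infty$, and put
$$Z=-\frac{te_1}\delta,\qquad Z'=\frac{b-ye_1}\delta,\qquad b=\frac{(y-t)(1+t-t/n)}n.$$
With $T=\delta(\mathbb EZ-Z)$, we have $\mathbb E[(1+T)(Z'-Z)]=0$. Thus $Z$ maximizes the concave function $H$ on the segment from $Z$ to $Z'$. By (18),
$$\frac{G_\delta(Z')-G_\delta(Z)}{\frac\delta2\mathbb VZ}\to\frac{2[ty-\psi(y)+\psi(t)-t^2]}{t^2}.$$
Since $\phi$ is closed and convex, $\sup_y\{ty-\psi(y)\}=\phi(1+t)$. This proves sharpness.

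Finally, for small $t$ and $u=\psi'(t)$,
$$\phi(1+t)+\psi(t)-t^2=\phi(1+t)-\phi(1+u)-\phi'(1+u)(t-u)=\Big(\frac12+o(1)\Big)(t-u)^2.$$
The expansion of $\zeta$ now follows from (19). ∎

**Proof of Proposition 3.4.** By (19), $1/t-1/u$ is bounded on $\Gamma$ near the origin. Away from the origin, both $|t|$ and $|u|$ are bounded below. So $\Lambda<\infty$. Letting $t\to-\infty$, where $|u|\le1$, shows that $\Lambda\ge1$. The ratio $u^2/\phi(1+u)$ is bounded on the bounded set $\{u\ne0:\phi(1+u)\le\rho\}$, so $N(\rho)<\infty$.

Assume that $Z=Z_x$ is not constant, as otherwise there is nothing to prove. The supergradient argument of Step 1 applies with the indicator of the ball in place of the penalty. It gives a worst-case $U$ satisfying (10). Since $U=0$ is strictly feasible, the divergence constraint has a multiplier $\lambda\ge0$.

*Case $\lambda>0$.* Here $U$ is optimal in (1) with $\delta=1/\lambda$, so (9), (12) and (14) hold. Write $A=\sum_iU_i^2$ and $B=\sum_iT_iU_i>0$. Since $|T_i-U_i|\le\Lambda T_iU_i$,
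$$\sum_iT_i^2-2B+A\le\Lambda^2\sum_i(T_iU_i)^2\le\Lambda^2B^2.$$
Consequently,
$$\frac{\alpha^2}{\beta^2}\le\frac{A\sum_iT_i^2}{B^2}\le\Lambda^2A+\frac{2AB-A^2}{B^2}\le\Lambda^2N(\rho)+1.$$

*Case $\lambda=0$.* Now $1+U$ minimizes the expected reward over a set containing every strictly positive likelihood ratio. Hence $U_i=-1$ whenever $Z_i>\min_jZ_j$. Step 2, and with it (14), remains valid with $\delta=1$ and $T=\min_jZ_j-Z$. With $A$ and $B$ as above, $B=\sum_i|T_i|$, so $\sum_iT_i^2\le B^2$. This gives $\alpha^2/\beta^2\le A\le N(\rho)$, which suffices because $\Lambda\ge1$.

For empirical likelihood all weights $1+U_i$ are positive, so $\lambda>0$. The slope at $(t,u)$ is $1+u$. The extreme slopes $m<1<M$ are therefore the weights of two different observations. Using $y-1\ge\ln y$ with $y=(m+M)/2$, we get
$$\rho\ge\phi(m)+\phi(M)=m+M-2-\ln(mM)\ge\ln\frac{(m+M)^2}{4mM}.$$
By (12), $\alpha^2/\beta^2\le(m+M)^2/(4mM)\le e^\rho$, and (14) applies.

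For the lower bound, take $U=(u,-u,0,\dots,0)$ with $u^2=1-e^{-\rho}$. Let $T=U/(1+U)$, $Z=-T$ and $\delta=1$. Then (9) holds and the divergence constraint is tight, so $U$ is a worst case for $Z$ in (16). The segment constructed at the end of Step 5 has $Z$ as its unique solution for (16), since $\mathbb E[(1+U)Z_s]$ strictly decreases in $s$. Taking $r$ just above $\beta/\alpha$ and $\varepsilon$ small gives competitors with a larger mean and a variance ratio arbitrarily close to $\alpha^2/\beta^2$. As $n\to\infty$,
$$\frac{\alpha^2}{\beta^2}\to\frac{2[(1+u)^{-2}+(1-u)^{-2}]}{[(1+u)^{-1}+(1-u)^{-1}]^2}=1+u^2=2-e^{-\rho}.\qquad∎$$

**Proof of Theorem 4.1.** Take $T$ and $U$ from Step 1. By (12) and the last equality in (13),
$$\mathbb V[T-U]=(1-2\beta+\alpha^2)\,\mathbb VT\le\eta(\tau)^2\delta^2\sigma^2(x).$$
With $\Delta=Z_{\tilde x}-Z_x$, expanding the variance gives
$$0\le h_\delta(\tilde x)-h_\delta(x)=\mathbb E[(1+U)\Delta]+\mathrm{Cov}(T-U,\Delta)-\frac\delta2\mathbb V\Delta.$$
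The first term on the right is nonpositive by (10). The second is at most $\delta\eta(\tau)\sigma(x)\sqrt{\mathbb V\Delta}$. This proves the first claim.

Under the additional hypotheses, $x'\mapsto\mathbb E[(1+U)Z_{x'}]$ is $\nu$-strongly concave on the segment and is maximized at $x$. Writing $\ell=\|\tilde x-x\|$, we obtain
$$0\le h_\delta(\tilde x)-h_\delta(x)\le-\frac\nu2\ell^2+\delta\eta(\tau)\sigma(x)L\ell.$$
Both remaining bounds follow. ∎

**Proof of Theorem 5.1.** The function $F_{m,M}$ is increasing, and
$$F_{m,M}(1)=\max_{m\le\alpha\le M}\frac{(\alpha-m)(M-\alpha)}{m+M}=\frac{(M-m)^2}{4(m+M)}.$$
Part (a) thus follows from Theorem 3.2 and (19).

For (b), note that $G_\delta(Z)=G_1(\delta Z)/\delta$, so $g_\delta(x)$ is jointly continuous in $\delta>0$ and $x$. For each $\delta$, the robust solutions form a nonempty compact convex set, so their means form an interval.

Let $J_+$ be the set of $\delta\in(0,\bar\delta]$ having a robust solution with mean at least $\mu_0$. Define $J_-$ in the same way with "at most". These sets cover $(0,\bar\delta]$, and they are relatively closed by compactness and continuity. We have $\bar\delta\in J_-$.

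If $x_0$ maximizes $\mu$ and $x_\delta$ is a robust solution, then (3) gives
$$\mu(x_\delta)\ge g_\delta(x_\delta)\ge g_\delta(x_0)\to\mu(x_0)>\mu_0\qquad(\delta\to0).$$
So $J_+$ is nonempty too, and by connectedness the two sets intersect. At a common $\delta$, the interval of means contains $\mu_0$. Apply (7) to a robust solution with that mean; the case $R(x)=0$ is immediate. ∎
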